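# The Exact Rate-Loss-Reliability Function of Linear Regression with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner fits a Gaussian linear model from the covariates and a rate-$R$ description of the responses, with all parameters unknown. Wei, Dupraz and Mary showed that every positive rate makes the expected generalization error converge to its minimum $\sigma^2$. We determine how reliably this can be done. (i) The best exponent, guaranteed for all sources, of the probability that the generalization error exceeds $(1+\delta)\sigma^2$ is $\frac12\ln(1+(1-e^{-2R})\delta)$, for every $R,\delta>0$. (ii) Matching bounds give the logarithm of the minimax probability up to $O(\ln n)$, its moderate deviations, and its limit when $\delta$ has order $1/n$. (iii) With two or more covariates, not knowing the signal-to-noise ratio costs additional rate, which we find exactly in the moderate-deviation regime.**

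***Index Terms*—Source coding, side information, linear regression, generalization error, error exponents, finite blocklength.**

## I. Introduction

When responses and covariates are recorded at different places, a regression must be learned from compressed data. Raginsky [1] bounded the resulting generalization error from above and asked for lower bounds. For Gaussian linear regression, Wei, Dupraz and Mary [2, Theorem 1] proved that the expected excess error vanishes at every positive rate. They also gave an achievable region under a constraint on the probability of excess loss, and left its converse open. Their extension to polynomial regression [3] leaves the same question open.

Related work on multiterminal estimation [4], [5] concerns the mean squared error. In particular, Hadar, Liu, Polyanskiy and Shayevitz [6] found the global minimax constant for estimating a correlation from a limited number of bits and unlimited samples. A probability of excess loss is instead governed by tests in which both errors decay exponentially. For such distributed tests, Weinberger and Kochman [7] give random-coding and expurgated exponents, without a matching converse in general.

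In this paper, we solve the excess-loss problem for the model of [2] in the minimax sense. Theorem 1 gives the optimal exponent at every rate and loss level, and contains [2, Theorem 1]. Theorems 2 and 3 give finite-blocklength bounds and show that the same code is optimal at smaller loss levels. Theorem 4 treats several covariates. To our knowledge, these are the first matching converses for this criterion.

Several ingredients are borrowed. The rescaled quantizer, and the decomposition of its error into an isotropic orthogonal part, appear in DRIVE [8] and RaBitQ [9]. Our first converse follows the plan of Shannon's cone argument [10]. It uses spherical rearrangement [11], which was applied to the relay channel in [12]. The code for several covariates is layered as in Heegard and Berger [13]; see also [14].

Section II states the problem. Sections III and IV give the asymptotic and non-asymptotic bounds. Section V considers several covariates and data reconstruction, and Section VI evaluates the formulas.

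## II. Problem statement

Rates are in nats, and $|\cdot|$ is the Euclidean norm. The variables $G,G_0,G_1$ are standard normal and $V_k$ is chi-squared with $k$ degrees of freedom, all independent. We write $Q(t)=\mathbb P[G>t]$ and
$$\eta_R=1-e^{-2R}.$$

### A. Source definitions

Let
$$X=\beta_0+\beta^TY+N,$$
where $Y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $N\sim\mathcal N(0,\sigma^2)$ are independent and nondegenerate. Neither terminal knows $\mathcal S=(\beta_0,\beta,\Sigma,\sigma^2)$. The signal-to-noise ratio (SNR) is $\gamma=\beta^T\Sigma\beta/\sigma^2$, so $\sigma_X^2=(1+\gamma)\sigma^2$. Until Section V we take $d=1$ and $\Sigma=\sigma_Y^2$, which is the model of [2].

For fixed $B>1$ and $\Gamma>0$, let $\mathcal K$ be the compact class where $|\beta_0|\le B$, $\gamma\le\Gamma$, and $\sigma_X^2$ and the eigenvalues of $\Sigma$ lie in $[1/B,B]$. Every source belongs to some such class.

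### B. Linear regression

The predictor $y\mapsto\alpha_0+\alpha^Ty$ has quadratic generalization error $(1+\Lambda)\sigma^2$, where
$$\Lambda=\frac{(\alpha_0-\beta_0)^2+(\alpha-\beta)^T\Sigma(\alpha-\beta)}{\sigma^2}.$$
We call $\Lambda$ the excess loss. The training data $(\boldsymbol x,\boldsymbol y)$ consist of $n$ independent copies of $(X,Y)$.

### C. Coding scheme

**Definition 1.** An $(n,M)$ code consists of an encoder mapping $\boldsymbol x$ to one of $M$ messages, and a learner mapping the message and $\boldsymbol y$ to $(\alpha_0,\alpha)$. In a randomized code, both maps also depend on a common random variable independent of the data. A sequence of codes has rate $R$ if $\limsup n^{-1}\ln M_n\le R$.

**Definition 2.** The reliability $E(R,\delta)$ is the supremum of the numbers $E$ for which some sequence of rate $R$ satisfies
$$\liminf_{n\to\infty}-\frac1n\ln\mathbb P_{\mathcal S}[\Lambda>\delta]\ge E\quad\text{for every }\mathcal S.$$

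**Definition 3.** The minimax excess probability $\varepsilon^*(n,M,\delta)$ is the infimum of $\sup_{\mathcal S\in\mathcal K}\mathbb P_{\mathcal S}[\Lambda>\delta]$ over randomized $(n,M)$ codes.

All our converses allow randomization. For $d=1$, our codes are deterministic.

## III. Asymptotic bound on the rate-loss function

### A. Main result

**Theorem 1.** *For all $R,\delta>0$,*
$$E(R,\delta)=\frac12\ln\left(1+(1-e^{-2R})\delta\right).\tag{1}$$
*One sequence of deterministic codes, depending only on $R$, attains this exponent for all $\delta$ and all $\mathcal S$. It also satisfies*
$$\mathbb E_{\mathcal S}[\Lambda]\le\frac{1+1/\eta_R+o(1)}{n}.\tag{2}$$

Bound (2) implies that $(R,0)$ is achievable in the sense of [2]. By (1), the least rate that guarantees an exponent $0<E<\frac12\ln(1+\delta)$ is $\frac12\ln\frac{\delta}{1+\delta-e^{2E}}$. The code uses neither binning nor feedback.

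Both parts of the proof need a tail estimate.

**Lemma 1.** *For $k\ge1$, $t\ge0$ and $s=t/(1+t)$,*
$$\frac{(1+t)^{-k/2}}{4\sqrt{1+ks}}\le\mathbb P[G^2>tV_k]\le(1+t)^{-k/2}.\tag{3}$$
*For $0\le a<1$, the normalized measure $v$ of the cap $\{\xi_1\ge a\}$ in the unit sphere of $\mathbb R^{k+1}$ satisfies*
$$\frac{(1-a^2)^{k/2}}{8\sqrt{k+1}}\le v\le\frac12(1-a^2)^{k/2}.\tag{4}$$

*Proof:* Craig's formula $Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\cos^2\theta)}d\theta$, for $x\ge0$, gives
$$\mathbb P[G^2>tV_k]=(1+t)^{-k/2}\,\frac2\pi\int_0^{\pi/2}(1+s\tan^2\theta)^{-k/2}d\theta.$$
The integrand is at most $1$. It exceeds $1/2$ when $\tan\theta\le z=(1+ks)^{-1/2}$, and $\arctan z\ge\pi z/4$. This proves (3). Since $\xi_1$ has the law of $G/\sqrt{G^2+V_k}$, taking $t=a^2/(1-a^2)$ proves (4). ∎

### B. Proof of Theorem 1: Achievability scheme

Böröczky and Wintsche [15] proved that, for $k\ge3$, the unit sphere of $\mathbb R^{k+1}$ can be covered by caps of any given acute radius with no point covered more than $400k\ln k$ times. Fix $\eta\in[1/n,1)$. By (4), the unit sphere of $\mathbb R^{n-1}$ is therefore covered by at most $3200n^2(1-\eta)^{-n/2}$ caps of radius $\arccos\sqrt\eta$.

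Let $\bar x$ be the mean of $\boldsymbol x$. Let $\boldsymbol x'\in\mathbb R^{n-1}$ be the centered vector, written in a fixed orthonormal basis of $(1,\dots,1)^\perp$. Use the same notation for the other sequences. Then $\boldsymbol x'=\beta\boldsymbol y'+\boldsymbol N'$, and $\boldsymbol y',\boldsymbol N',\bar y,\bar N$ are independent.

The encoder finds the cap center $\boldsymbol u$ making the smallest angle $\varphi$ with $\boldsymbol x'$, so $\cos^2\varphi\ge\eta$. It computes $c=|\boldsymbol x'|/\cos\varphi$. We first study the unrounded estimates
$$\hat\beta=\frac{c\langle\boldsymbol u,\boldsymbol y'\rangle}{|\boldsymbol y'|^2},\qquad\hat\beta_0=\bar x-\hat\beta\bar y.\tag{5}$$

**Lemma 2.** *For every $\mathcal S$, the excess loss $\hat\Lambda$ of (5) has the law of*
$$T+(1+T)\frac{G_0^2}{n},\qquad T=\frac{G_1^2}{V_{n-1}\cos^2\varphi},\tag{6}$$
*where $\varphi$ is independent of $(G_0,G_1,V_{n-1})$.*

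*Proof:* Applying the same orthogonal map to $\boldsymbol x'$ and $\boldsymbol y'$ preserves the law of the data. For the analysis, we may therefore rotate the codebook by an independent Haar matrix. The law of $\varphi$ given the data then does not depend on the data. Invariance under the maps fixing $\boldsymbol x'$ gives
$$c\boldsymbol u=\boldsymbol x'+|\boldsymbol x'|\tan\varphi\;\boldsymbol w,$$
where, given the data and $\varphi$, the vector $\boldsymbol w$ is uniform on the unit sphere of $\boldsymbol x'^\perp$.

Let $r$ be the distance from $\boldsymbol x'$ to the line $\mathbb R\boldsymbol y'$. Computing in two ways the area of the parallelogram spanned by $\boldsymbol x'$ and $\boldsymbol y'$, we obtain
$$|\boldsymbol x'|\langle\boldsymbol w,\boldsymbol y'\rangle=|\boldsymbol y'|\,rg.$$
Here $g$ is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$, independent of the data and of $\varphi$. Hence
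$$|\boldsymbol y'|(\hat\beta-\beta)=\frac{\langle\boldsymbol N',\boldsymbol y'\rangle}{|\boldsymbol y'|}+rg\tan\varphi.$$

Now $r$ is the length of the projection of $\boldsymbol N'$ on $\boldsymbol y'^\perp$. Given $\boldsymbol y'$, it has the law of $\sigma\sqrt{V_{n-2}}$ and is independent of $\langle\boldsymbol N',\boldsymbol y'\rangle$. Thus $rg$ is exactly $\mathcal N(0,\sigma^2)$, and the right-hand side is $\mathcal N(0,\sigma^2/\cos^2\varphi)$ given $(\boldsymbol y',\varphi)$. This gives the law of $T=\sigma_Y^2(\hat\beta-\beta)^2/\sigma^2$.

Finally, $\hat\beta_0-\beta_0=\bar N-(\hat\beta-\beta)\bar y$ is $\mathcal N(0,\sigma^2(1+T)/n)$ given the centered data and the rotation. ∎

Since $\eta\le\cos^2\varphi\le1$, representation (6) gives
$$1+\eta\hat\Lambda\le(1+G_1^2/V_{n-1})(1+G_0^2/n).$$
Multiply the logarithm of each factor by $(n-1)/2$. The two resulting variables are independent, and each is stochastically dominated by a standard exponential. This follows from (3) for the first, and the second is at most $G_0^2/2$. Their sum thus exceeds $s$ with probability at most $(1+s)e^{-s}$, so
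$$\mathbb P[\hat\Lambda>\delta]\le(1+n\delta)(1+\eta\delta)^{-(n-1)/2}.\tag{7}$$

The actual encoder sends the index of $\boldsymbol u$, together with $c$ and $\bar x$ rounded to the nearest points of $n^{-5}\mathbb Z\cap[-n^2,n^2]$. For $n\ge14$ this takes at most $n^{20}(1-\eta)^{-n/2}$ messages. The learner evaluates (5) with the rounded values, then clips both coefficients to $[-n,n]$.

Consider the event $\{|\boldsymbol x|\le n,\ |\bar y|\le n,\ |\boldsymbol y'|\ge1/n\}$. Uniformly on $\mathcal K$, the first two conditions fail with probability $e^{-\Omega(n^2)}$, and the third with probability at most $(\sqrt B/n)^{n-1}$. On this event $c\le n^{3/2}$, so rounding moves the slope by at most $n^{-4}$ and the intercept by at most $2n^{-3}$. For large $n$, clipping cannot increase the loss. Thus, for $n\ge n_0(\mathcal K)$,
$$\mathbb P\left[\sqrt\Lambda>\sqrt{\hat\Lambda}+n^{-2}\right]\le n^{-n/2}.\tag{8}$$

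Take $M=\lfloor e^{nR}\rfloor$ and $\eta=1-(n^{20}/M)^{2/n}$, which tends to $\eta_R$. Bounds (7) and (8) give the exponent (1). Bound (2) follows from (6), (8), the identity $\mathbb E[1/V_{n-1}]=1/(n-3)$, and the bound $\Lambda=O(n^2)$ ensured by clipping.

### C. Proof of Theorem 1: Converse

We use the inequality of Baernstein and Taylor [11]. If $K$ is bounded and nondecreasing on $[-1,1]$, and $\mathcal A,\mathcal B$ are measurable subsets of the unit sphere, then
$$\int_{\mathcal A}\int_{\mathcal B}K(\langle\xi,\zeta\rangle)\,d\zeta\,d\xi\le\int_{\mathcal A^*}\int_{\mathcal B^*}K(\langle\xi,\zeta\rangle)\,d\zeta\,d\xi.\tag{9}$$
Here a star denotes the cap of the same measure centered at $(1,0,\dots,0)$. We normalize the surface measure to have mass one.

Fix $\tau>\delta$ and put $\rho=\sqrt{\tau/(1+\tau)}$. Consider the two sources with $\beta_0=0$, $\sigma_X^2=\sigma_Y^2=1$ and $\beta=\pm\rho$. Both have SNR $\tau$. Declare "$+$" when $\alpha>0$. A wrong declaration forces $\Lambda\ge\tau>\delta$, so it suffices to bound the average error probability $P_e$ of this test from below. We may fix the common randomness.

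The pair $(|\boldsymbol x|,|\boldsymbol y|)$ has the same law under both sources. Given this pair, the directions $(\xi,\zeta)$ have density $e^{\pm\theta\langle\xi,\zeta\rangle}/Z_\theta$, where $\theta=\rho|\boldsymbol x||\boldsymbol y|/(1-\rho^2)$. Let $\mathcal A_j$ be the set of $\xi$ producing message $j$, and $\mathcal B_j$ the set of $\zeta$ for which this message leads to "$+$". The conditional error probability is
$$\frac12-\frac1{Z_\theta}\sum_{j=1}^M\int_{\mathcal A_j}\int_{\mathcal B_j}\sinh(\theta\langle\xi,\zeta\rangle)\,d\zeta\,d\xi.\tag{10}$$
By (9), replacing every set by its cap cannot increase (10).

Next, $\int_{\mathcal A_j^*}\sinh(\theta\langle\xi,\zeta\rangle)d\xi$ is odd in $\zeta$ and nonnegative when $\zeta_1\ge0$. Indeed, reflection in $\zeta^\perp$ then maps the part of $\mathcal A_j^*$ where $\langle\xi,\zeta\rangle<0$ into $\mathcal A_j^*$, and reverses the sign of the integrand. We may therefore also replace each $\mathcal B_j^*$ by the hemisphere $\{\zeta_1\ge0\}$. Expression (10) is thus at least
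$$\sum_j\int_{\mathcal A_j^*}\mathbb P_+\big[\zeta_1<0\,\big|\,\xi,|\boldsymbol x|,|\boldsymbol y|\big]\,d\xi.$$

The cells $\mathcal A_j$ do not depend on $|\boldsymbol y|$, and $\xi$ is independent of the two norms. Average over $|\boldsymbol y|$ given $|\boldsymbol x|=r$. The integrand becomes
$$\mathbb P_+[y_1<0\mid\boldsymbol x=r\xi]=Q(\sqrt\tau\,r\xi_1).$$
Let $v_j$ be the measure of $\mathcal A_j$, and let $\{\xi_1\ge a(s)\}$ be the cap of measure $s$. The function $s\mapsto Q(\sqrt\tau\,r\,a(s))$ is increasing, so its primitive is convex. Since $\sum_jv_j=1$, the error probability given $r$ is at least
$$\sum_j\int_0^{v_j}Q(\sqrt\tau\,r\,a(s))\,ds\ge M\int_0^{1/M}Q(\sqrt\tau\,r\,a(s))\,ds\ge\frac12Q\left(\sqrt\tau\,r\,a\big(\tfrac1{2M}\big)\right).$$

By (4), $a(\frac1{2M})^2\le\eta_+:=1-M^{-2/(n-1)}$. Averaging over $r^2\sim V_n$ and using (3),
$$P_e\ge\frac14\mathbb P[G^2>\eta_+\tau V_n]\ge\frac{(1+\eta_+\tau)^{-n/2}}{16\sqrt{1+n\tau}}.\tag{11}$$
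Along any sequence of rate $R$, one of the two sources therefore has exponent at most $\frac12\ln(1+\eta_R\tau)$. Letting $\tau\downarrow\delta$ completes the proof. ∎

## IV. Non-asymptotic bounds on the rate-loss function

### A. Definitions

Let $\boldsymbol\xi\sim\mathcal N(0,I_k)$. Let $J$ consist of a variable independent of $\boldsymbol\xi$ and a message with $M$ values. Put $\boldsymbol W_\gamma=\sqrt\gamma\,\boldsymbol\xi+\boldsymbol Z$, where $\boldsymbol Z$ is independent standard Gaussian noise, and define
$$m(\gamma)=\frac1k\mathbb E\big|\boldsymbol\xi-\mathbb E[\boldsymbol\xi|J,\boldsymbol W_\gamma]\big|^2.$$
This function is nonincreasing and at most $1/(1+\gamma)$. The I-MMSE identity [16] states that $I(\boldsymbol\xi;\boldsymbol W_\gamma|J)=\frac k2\int_0^\gamma m$. We need two consequences.

First, $\ln M\ge I(\boldsymbol\xi;J)=I(\boldsymbol W_\gamma;J)+I(\boldsymbol\xi;J|\boldsymbol W_\gamma)$. The first term equals $\frac k2(\ln(1+\gamma)-\int_0^\gamma m)$. The Gaussian maximum-entropy bound shows that the second is at least $-\frac k2\ln((1+\gamma)m(\gamma))$. Hence
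$$\int_0^\gamma m(t)\,dt+\ln m(\gamma)\ge-\frac2k\ln M.\tag{12}$$

Second, let $\tilde{\boldsymbol Z}$ be further independent standard noise. Observing $\boldsymbol W_\gamma$ and $b\boldsymbol\xi+\tilde{\boldsymbol Z}$ is equivalent to observing $\boldsymbol W_{\gamma+b^2}$. For any function $\boldsymbol z$ of $(J,\boldsymbol W_\gamma)$, it follows that
$$\begin{aligned}\mathbb E\,D\big(P_{b\boldsymbol\xi+\tilde{\boldsymbol Z}|J,\boldsymbol W_\gamma}\,\|\,\mathcal N(b\boldsymbol z,I)\big)&=\frac{b^2}2\mathbb E|\boldsymbol\xi-\boldsymbol z|^2-I(\boldsymbol\xi;b\boldsymbol\xi+\tilde{\boldsymbol Z}|J,\boldsymbol W_\gamma)\\&\le\frac{b^2}2\Big(\mathbb E|\boldsymbol\xi-\boldsymbol z|^2-k\,m(\gamma+b^2)\Big).\end{aligned}\tag{13}$$

### B. Main results

**Theorem 2.** *Let $\eta_+=1-M^{-2/(n-1)}$ and $\eta_-=1-(n^{20}/M)^{2/n}$. For $n\ge3$ and $0<\delta<\Gamma$,*
$$\varepsilon^*(n,M,\delta)\ge\frac{(1+\eta_+\delta)^{-n/2}}{16\sqrt{1+n\delta}}.$$
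*For $n\ge n_0(\mathcal K)$, $\eta_-\ge1/n$ and $\delta>0$,*
$$\varepsilon^*\big(n,M,(\sqrt\delta+n^{-2})^2\big)\le(1+n\delta)(1+\eta_-\delta)^{-(n-1)/2}+n^{-n/2}.$$

*Proof:* The two sources used in (11) belong to $\mathcal K$ when $\tau\le\Gamma$, so letting $\tau\downarrow\delta$ gives the lower bound. The upper bound combines (7) and (8). ∎

**Theorem 3.** *Fix $R>0$ and let $M=\lfloor e^{nR}\rfloor$.*

*(a) For fixed $0<\delta<\Gamma$, $\ \ln\varepsilon^*(n,M,\delta)=-nE(R,\delta)+O(\ln n)$.*

*(b) If $\delta_n\to0$ and $n\delta_n\to\infty$, then $-\ln\varepsilon^*(n,M,\delta_n)\sim\eta_Rn\delta_n/2$.*

*(c) For fixed $t>0$, $\ \varepsilon^*(n,M,t/n)\to\mathbb P[G_0^2+G_1^2/\eta_R>t]$.*

*Proof:* Parts (a) and (b) follow from Theorem 2, since $\eta_\pm=\eta_R+O(n^{-1}\ln n)$. The upper bound in (c) follows from (6) and (8).

For the lower bound, we make the experiment nearly Gaussian by revealing a weak extra observation of the source, a perturbation idea used in [17]. Fix $s,A>0$ and $t'>t$. Draw $h=(h_0,h_1)\sim\mathcal N(0,s^2I_2)$, set $\beta_0=h_0/\sqrt n$ and $b=h_1/\sqrt n$, and let
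$$X\sim\mathcal N(\beta_0,1),\qquad Y=b(X-\beta_0)+\tilde Z,$$
with $\tilde Z$ independent standard normal. Here $\beta=b/(1+b^2)$ and $\sigma_Y^2=1/\sigma^2=1+b^2$. When $\|h\|_\infty\le A$ and $n$ is large, this source is in $\mathcal K$ and
$$\sqrt{n\Lambda}\ge|\sqrt n(\alpha_0,\alpha)-h|-A^3/n.\tag{14}$$

Apply Section IV-A to $\boldsymbol\xi=\boldsymbol x'$, with $k=n-1$ and $J$ consisting of $\bar x$, the common randomness and the message. Note that $h$ and $\boldsymbol x'$ are conditionally independent given $(J,\boldsymbol W_\gamma)$. Among the points $\gamma=jA^2/n$ with $0\le j<\lceil\sqrt n\rceil$, one satisfies
$$m(\gamma)-m(\gamma+A^2/n)\le n^{-1/2}.$$
For this $\gamma$, reveal $(J,\boldsymbol W_\gamma)$ to the learner. Put $\boldsymbol\mu=\mathbb E[\boldsymbol x'|J,\boldsymbol W_\gamma]$ and $q=|\boldsymbol\mu|^2/n$. Since $\gamma\le A^2/\sqrt n$, inequality (12) gives $\mathbb Eq\le1-m(\gamma)\le\eta_R+o(1)$.

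Modify the experiment by replacing the signal $b\boldsymbol x'$ in $\boldsymbol y'$ with $b\boldsymbol\mu$, and by deleting the signal $b(\bar x-\beta_0)$ from $\bar y$. For each $|h_1|\le A$, (13) bounds the divergence between the original and modified laws of $(h_0,J,\boldsymbol W_\gamma,\boldsymbol y)$ by $A^2/(2\sqrt n)+A^2/(2n)$. By Pinsker's inequality, their total variation distance tends to zero, uniformly over codes.

In the modified experiment, the posterior of $h$ is Gaussian with independent coordinates, of precisions $1+s^{-2}$ and $q+s^{-2}$. A disc of given radius has the largest Gaussian measure when centered at the mean (Anderson's inequality). The squared error of any estimate of $h$ therefore exceeds $t'$ with probability at least $\mathbb EF(q)$, where
$$F(q)=\mathbb P\left[\frac{G_0^2}{1+s^{-2}}+\frac{G_1^2}{q+s^{-2}}>t'\right].$$
The function $x\mapsto Q(\sqrt x)$ is convex and decreasing. Conditioning on $G_0$ shows that $F$ is too. Jensen's inequality and (14) now yield
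$$\liminf_n\varepsilon^*(n,M,t/n)\ge F(\eta_R)-\mathbb P[\|h\|_\infty>A].$$
Let $A\to\infty$, then $s\to\infty$ and $t'\downarrow t$. ∎

## V. Regression with several covariates

### A. Main result

For one covariate, the efficiency $\eta_R$ in Theorem 3(b) does not depend on the SNR range. This changes as soon as $d\ge2$.

**Theorem 4.** *Fix $d\ge2$ and $R>0$. Let $\eta_{R,\Gamma}$ be the unique solution in $(0,1)$ of*
$$R=\frac12\ln\frac1{1-\eta}+\frac\eta2\ln(1+\Gamma).\tag{15}$$
*If $\delta_n\to0$ and $n\delta_n\to\infty$, then*
$$-\ln\varepsilon^*(n,\lfloor e^{nR}\rfloor,\delta_n)\sim\eta_{R,\Gamma}\,n\delta_n/2.$$

Thus efficiency $\eta$ costs exactly $\frac\eta2\ln(1+\Gamma)$ more nats per sample than with one covariate. In particular, no finite rate guarantees a positive efficiency over all SNRs.

### B. Proof of Theorem 4: Converse

Let $X$ be standard normal. Apply Section IV-A to $\boldsymbol\xi=\boldsymbol x$, with $J$ the common randomness and the message, and put $\omega(\gamma)=1-(1+\gamma)m(\gamma)\ge0$. For $\gamma\ge0$ and $0<b<1$, define two sources by
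$$Y_1=\frac{\sqrt\gamma X+Z}{\sqrt{1+\gamma}},\qquad\nu=\sqrt{1+\gamma}\,(X-\mathbb E[X|Y_1]),\qquad Y_2=\pm b\nu+\tilde Z,$$
where $Z,\tilde Z,Y_3,\dots,Y_d$ are independent standard normals. These sources have
$$\Sigma=\operatorname{diag}(1,1+b^2,1,\dots,1),\quad\sigma^{-2}=(1+\gamma)(1+b^2),\quad\beta_2=\frac{\pm b}{(1+b^2)\sqrt{1+\gamma}}.$$
A wrong sign for $\alpha_2$ forces $\Lambda\ge b^2$.

**Lemma 3.** *Let $1+\gamma'=(1+\gamma)(1+b)$. Every test of the sign from $J$ and the covariates has average error probability at least*
$$Q\left(\sqrt{\frac{nb^2(\omega(\gamma')+b)}{1-b}}\right).$$

*Proof:* Write $\boldsymbol y_1,\boldsymbol y_2\in\mathbb R^n$ for the samples of the first two covariates. Split the noise into independent parts, so that
$$\boldsymbol y_2=\sqrt b\,(\pm\sqrt b\,\boldsymbol\nu+\boldsymbol Z_1)+\sqrt{1-b}\,\boldsymbol Z_2$$
with $\boldsymbol Z_1,\boldsymbol Z_2$ standard normal. Use (13) with gain $\pm\sqrt{b(1+\gamma)}$ and $\boldsymbol z=\mathbb E[\boldsymbol x|\boldsymbol y_1]$. The conditional law of $\pm\sqrt b\,\boldsymbol\nu+\boldsymbol Z_1$ given $(J,\boldsymbol y_1)$ then has mean divergence from $\mathcal N(0,I)$ at most
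$$\frac{nb}2\big(1-(1+\gamma)m(\gamma')\big)\le\frac{nb}2(\omega(\gamma')+b).$$

We turn this bound into a coupling, in the spirit of [18]. Talagrand's inequality [19] states that the quadratic Wasserstein distance satisfies $W_2^2(P,\mathcal N(0,I))\le2D(P\|\mathcal N(0,I))$. Given $(J,\boldsymbol y_1)$, we can therefore represent the two conditional laws as those of $\boldsymbol G+\boldsymbol D_\pm$, with the same standard normal vector $\boldsymbol G$ and with
$$\mathbb E|\boldsymbol D_\pm|^2\le nb(\omega(\gamma')+b).$$

Generate $\boldsymbol y_2$ through this representation and reveal $(\boldsymbol G,\boldsymbol D_+,\boldsymbol D_-)$, whose law does not depend on the sign. What remains is a test between two Gaussian shifts. Its optimal error probability is
$$\mathbb E\,Q\left(\frac{\sqrt b\,|\boldsymbol D_+-\boldsymbol D_-|}{2\sqrt{1-b}}\right).$$
The lemma follows because $Q$ is convex and decreasing on $[0,\infty)$. ∎

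Inequality (12) at $\Gamma$ reads
$$\int_0^\Gamma\frac{\omega(t)}{1+t}\,dt-\ln(1-\omega(\Gamma))\le2R.$$
Thus $\omega_0=\inf_{[b,\Gamma]}\omega$ satisfies $\omega_0\ln\frac{1+\Gamma}{1+b}-\ln(1-\omega_0)\le2R$. Take $b^2=(1+1/n)\delta_n$. Then $\omega_0\le\eta_{R,\Gamma}+o(1)$, uniformly over codes. For large $n$, every $\gamma'\in[b,\Gamma]$ corresponds to a pair of sources in $\mathcal K$. Lemma 3 gives
$$\varepsilon^*\ge Q\left(\sqrt{n\delta_n(\eta_{R,\Gamma}+o(1))}\right),$$
which proves the converse.

### C. Proof of Theorem 4: Achievability scheme

Fix $0<\eta<\eta_{R,\Gamma}$ and an integer $\ell\ge1$. Put $\lambda=(1+\Gamma)^{1/\ell}$, $\kappa_{-1}=0$, and $\kappa_j=\lambda^j\eta/(1-\eta)$ for $0\le j\le\ell$. Below, $C$ and $c$ are positive constants, uniform in $n$ and over $\mathcal K$.

The encoder first sends a scale $v$. It is the smallest integer power of $\sqrt\lambda$ in $[1/B,\lambda B]$ that is at least $\lambda^{1/4}$ times the sample variance, or $1$ if there is none. Except with probability $Ce^{-cn}$, we have $\sigma_X^2\le v\le\lambda\sigma_X^2$. There are finitely many possible scales, so we analyze each fixed $v$ in this interval and take a union bound.

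The layers are $U_j=X+\Phi_j$, with independent $\Phi_j\sim\mathcal N(0,v/(\kappa_j-\kappa_{j-1}))$. If $\lambda^j\le1+\gamma$, then $v/\sigma^2\ge\lambda^j$, and
$$I(X;U_j|Y,U_0,\dots,U_{j-1})=\frac12\ln\frac{v/\sigma^2+\kappa_j}{v/\sigma^2+\kappa_{j-1}}\le\frac12\ln\frac{\lambda^j+\kappa_j}{\lambda^j+\kappa_{j-1}}\le r_j.$$
Here $r_0=-\frac12\ln(1-\eta)$ and $r_j=\frac\eta2\ln\lambda$ for $j\ge1$. The last step uses $1-\eta+\eta/\lambda\ge\lambda^{-\eta}$. By (15), we can choose $\theta>0$ with $\sum_j(r_j+5\theta)<R$.

We convey the layers by the Poisson matching lemma of Li and Anantharam [20]. Let $(z_i,t_i)$ be a Poisson process whose intensity is a nonatomic reference measure times Lebesgue measure on $[0,\infty)$. A probability density $f$ selects the point minimizing $t_i/f(z_i)$. The selected $z$ has density $f$. Given $z$, a second density $g$ selects a different point with probability at most $f(z)/g(z)$.

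For each layer, the terminals share an independent process with $z_i\in\mathbb R^n\times\{1,\dots,L_j\}$, where $L_j=\lceil e^{n(r_j+3\theta)}\rceil$. Each point also carries an independent uniform check symbol with $\lceil e^{n\theta}\rceil$ values.

The encoder selects a point using the test-channel density $p_j(\cdot|\boldsymbol x)$ times the uniform law. It sends the second coordinate and the check symbol of that point. For large $n$, the total rate is below $R$.

The decoder selects a point using $q_j(\cdot|\boldsymbol y,\boldsymbol u_0,\dots,\boldsymbol u_{j-1})$ times the point mass at the received coordinate. Here $q_j$ is the average of the $n$-fold conditional densities of $U_j$ over a finite net of $\mathcal K$. By compactness, one net, independent of $n$, approximates every source within per-letter conditional divergence $\theta$, for all $j$ and $v$.

Suppose the decoder is given the true earlier layers. Apply the matching lemma to each value of the second coordinate and sum. The error probability in layer $j$ is then at most $\mathbb E\min\{1,p_j/(L_jq_j)\}$. If $\lambda^j\le1+\gamma$, the variable $\ln(p_j/q_j)$ is bounded above by a constant plus a sum of $n$ i.i.d. terms of mean at most $r_j+\theta$. These terms are quadratic polynomials in standard Gaussian variables, with uniformly bounded coefficients. Bernstein's inequality bounds the error probability by $Ce^{-cn}$.

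The decoder processes the layers in order and stops at the first failed check. In any layer, a first wrong selection passes its check with probability at most $e^{-n\theta}$. Hence, except with probability $Ce^{-cn}$, the decoder ends with the correct $\boldsymbol u_0,\dots,\boldsymbol u_j$ for some $j$ with $\lambda^{j+1}>1+\gamma$.

The learner applies least squares to the precision-weighted average of these layers. For each fixed such pair $(v,j)$, this average follows the linear model with independent Gaussian noise of variance
$$\sigma^2+v/\kappa_j\le\lambda^2\sigma^2/\eta.$$
The Gram matrix of the whitened design, intercept included, is at least $(n/\lambda)I$ except with probability $Ce^{-cn}$. Given such a design, the excess loss is stochastically dominated by $\lambda^3V_{d+1}/(\eta n)$. A union bound over $(v,j)$ gives
$$\varepsilon^*\le C\,\mathbb P[V_{d+1}>\eta n\delta_n/\lambda^3]+Ce^{-cn}.$$
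Let $n\to\infty$, then $\ell\to\infty$ and $\eta\uparrow\eta_{R,\Gamma}$. ∎

### D. On the trade-off between reliability and distortion

When only convergence of the loss is required, regression does not conflict with reconstruction [2, Corollary 1]. Optimal reliability does.

**Corollary 1.** *Let $d=1$, and let a sequence of rate $R>0$ attain (1) for all $\delta$ and $\mathcal S$. For a source of SNR $\gamma>0$, any reconstruction of $\boldsymbol x$ from the message and $\boldsymbol y$ has asymptotic mean squared distortion at least*
$$\sigma^2\frac{1+\gamma}{e^{2R}+\gamma}.$$
*This strictly exceeds the Wyner-Ziv value $\sigma^2e^{-2R}$.*

*Proof:* Normalize $X$ to be standard. When its first parameter is zero, Lemma 3 needs only the covariate $Y_2$. Comparing it with (1) as $\delta\uparrow b^2$ gives
$$\liminf_n\omega(b)\ge(1-b)b^{-2}\ln(1+\eta_Rb^2)-b.$$
Hence $\limsup_{b\to0}\limsup_nm(b)\le e^{-2R}$.

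Estimating the residual linearly from an additional observation gives $m(b+t)\le m(b)/(1+t\,m(b))$. Therefore $\int_0^\gamma m\le b+\ln(1+\gamma\,m(b))$. Insert this in (12) and let $b\to0$ to obtain $\liminf_nm(\gamma)\ge1/(e^{2R}+\gamma)$. The distortion is at least $\sigma_X^2m(\gamma)$. ∎

## VI. Numerical results

At one bit per sample, $\eta_R=3/4$. For a ten percent excess loss, Theorem 1 gives the exponent $0.0362$, against $0.0477$ at infinite rate.

The example in [2] has SNR $100$. With $\Gamma=100$ and at least two covariates, (15) lowers the efficiency at one bit from $0.75$ to about $0.24$. Restoring $0.75$ takes about $3.5$ bits per sample.

## VII. Conclusion

For the model of [2], we determined the optimal trade-off between rate, generalization error and reliability. A single spherical covering code is minimax for large deviations, moderate deviations and fixed excess probability. With several covariates, we found the exact moderate-deviation cost of an unknown SNR, using codes with common randomness. The exponent at fixed $\delta$ for $d\ge2$ is not determined here.
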